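# Test graphs and exact adaptation when estimating a density in the uniform norm

Claude

*Autonomous unpublished manuscript*

## Summary

The amount of smoothing that minimizes the worst-case uniform error of a density estimate depends on an unknown bound for a derivative of the density. It is shown that ignorance of this bound costs nothing asymptotically, not even a constant factor, in three cases in $d$ dimensions: Hölder classes of order $\beta\ge d/2$, Lipschitz classes for any $d$, and densities with bounded Laplacian for $d\le4$. One estimator, built from test graphs, attains the exact minimax risk for every value of the bound and every power loss. This cannot be done by choosing a single window width for a fixed kernel, nor by a local rule, nor by any estimator if $\beta$ is sufficiently small. When $\beta\ge d/2$ is also unknown, the exact minimax constant is still attained in probability, provided that $\beta$ is not an even integer. For even integers the best constant compatible with adaptation is found.

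*Some key words:* Adaptation; Clarkson's inequality; Density estimation; Exact minimax constant; Test graph; Uniform error; Window width.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $R^d$. The estimate with kernel $\delta$ and window width $h$ is

$$f_n(x;\delta,h)=(nh^d)^{-1}\sum_{i=1}^n\delta\{(x-X_i)/h\}.$$

Silverman (1978) asked how $h$ should be chosen to make the uniform error small. The answer depends on $\sup|\nabla^2f|$, which is unknown. He proposed to judge this quantity from the test graph $\nabla^2f_n$, using the fact that the largest random fluctuations of the test graph and of the estimate stand in a known ratio.

The least possible uniform error has since been found, constant included, when the bound on the derivative is known. This was done by Korostelev (1993) for regression, by Donoho (1994) for white noise, by Korostelev & Nussbaum (1999) for univariate densities and by Bertin (2004) for anisotropic classes. All their estimators use the bound.

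For integrated squared error such knowledge is unnecessary (Stone, 1984; Efromovich, 1985). For uniform error the optimal rate can be attained without it (Lepski, 1991, 2013; Giné & Nickl, 2010), but these results do not give the optimal constant. Indeed Lepski (1992) showed that under a power loss the constant is lost if the order of smoothness is unknown; see also Tsybakov (1998) and Bertin (2005). To my knowledge it has remained open whether the constant can be attained in Silverman's situation, where the order is known and the bound is not. The same is true when both are unknown and the error is measured in probability.

Both questions are answered below for $\beta\ge d/2$. The starting point is that Silverman's ratio of fluctuations holds on every nonrandom set, and not only on the whole space. Consequently the height of a test graph restricts the bias and the noise jointly: where the density is rougher than the graph suggests, the noise must be correspondingly small. Clarkson's inequality shows that this trade-off suffices when $\beta\ge d/2$.

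Several ingredients are borrowed. The comparison of estimates at different widths is due to Lepski (1991), and the intersection of intervals to Goldenshluger & Nemirovski (1997). Davies, Kovac & Meise (2009) use the least derivative bound compatible with the data, and Cai & Low (2005) study adaptation through pairs of classes. The duality between kernels and extremal functions follows Donoho (1994). The lower bounds use the construction of Korostelev (1993) and sparse mixtures of the kind studied by Ingster (1997).

The method and the results are described in §§ 2–4, and the proofs are given in §§ 5–7.

## 2. Description of the method: known order of smoothness

Unqualified suprema are over $R^d$, and $\|g\|$ is the $L^2$ norm. A kernel is a Lipschitz function with compact support and integral one. For any function $g$, write $g_\tau(x)=\tau^{-d}g(x/\tau)$ when the subscript is a scale factor.

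Roughness is measured by one of two seminorms on continuous functions. The Hölder seminorm of order $\beta>0$ is

$$[g]=\sup_{x\ne y}|D^kg(x)-D^kg(y)|/|x-y|^{\beta-k},$$

where $k$ is the largest integer less than $\beta$ and the norms are Euclidean. The Laplacian seminorm is $[g]=\operatorname{ess\,sup}|\nabla^2g|$, with $\nabla^2g$ taken in the sense of distributions; for it we put $\beta=2$ and $k=1$.

Let $\mathcal F(L,M)$ be the class of densities with $[f]\le L$ and $\sup f\le M$. Let $M_L$ be the supremum of the heights of all densities with $[f]\le L$. We always take $0<M\le M_L$, so that the choice $M=M_L$ removes the restriction on height. Put $\theta=d/(2\beta+d)$ and

$$A=\sup\{g(0):[g]\le1,\ \|g\|\le1\},\qquad r_n=L^\theta(2\theta Mn^{-1}\log n)^{(1-\theta)/2}.\tag{1}$$

THEOREM 1. *Suppose that the seminorm is (a) the Hölder seminorm of order $\beta\ge d/2$, or (b) the Hölder seminorm of order one, with $d$ arbitrary, or (c) the Laplacian seminorm with $d\le4$. There is an estimator $\hat f_n$, not depending on $L$, $M$ or $p$, such that for all $L>0$, $0<M\le M_L$ and $p\ge1$*

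$$\sup_{f\in\mathcal F(L,M)}E\sup|\hat f_n-f|^p\ \sim\ \inf_{f_n^*}\sup_{f\in\mathcal F(L,M)}E\sup|f^*_n-f|^p\ \sim\ (Ar_n)^p,$$

*the infimum being over all estimators, including those which use $L$ and $M$.*

The new assertion is the upper bound. The lower bound is of a known type. It is proved in § 7, for all the seminorms, in the form that every estimator satisfies, for every $\epsilon>0$,

$$\sup_{f\in\mathcal F(L,M)}\operatorname{pr}\{\sup|f_n^*-f|>(1-\epsilon)Ar_n\}\to1.\tag{2}$$

To describe the method, fix a kernel $\delta$, a large number $\Lambda$ and a small number $\eta>0$. Take a reference width $h$ and define the unit of noise $\nu=\nu(h)$, where for some fixed $c>0$

$$n^{-1+c}\le h^d\le n^{-c},\qquad \nu(h)=\{2\log(h^{-d})/(nh^d)\}^{1/2}.\tag{3}$$

Put $w_\tau=\|\delta_\tau\|=\tau^{-d/2}\|\delta\|$ and $w_{\tau\tau'}=\|\delta_\tau-\delta_{\tau'}\|$. The best balance between a bias $b\tau^\beta$ and a noise $sw_\tau$ is

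$$\omega(s,b)=\inf_{\tau>0}(b\tau^\beta+sw_\tau)=(b/\theta)^\theta\{s\|\delta\|/(1-\theta)\}^{1-\theta}.\tag{4}$$

Choose a finite set $T$, containing $1$ and $2$, such that restricting $\tau$ to $T$ increases the infimum by at most $\eta$ whenever $0\le s,b\le2\Lambda$. By Dini's theorem this is possible, and one $T$ serves for any compact set of values of $\beta$.

The method has two forms. In the *first form* we require $\beta\ge d/2$ and put $v_{\tau\tau'}=\tau^\beta+\tau'^\beta$. In the *second form* $\beta$ is arbitrary and $v_{\tau\tau'}=|\tau^\beta-\tau'^\beta|$.

For $\tau\in T$ let $y_\tau(x)=f_n(x;\delta,\tau h)/\nu$. The differences $y_\tau-y_{\tau'}$ are our test graphs. Put $\hat\sigma=\{\sup f_n(\cdot;\delta,h)\}^{1/2}+2\eta$, and let $\hat B$ be the least nonnegative number such that

$$\sup|y_\tau-y_{\tau'}|\le\hat Bv_{\tau\tau'}+(\hat\sigma-\eta)w_{\tau\tau'}\qquad(\tau,\tau'\in T).\tag{5}$$

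Thus $\hat B$ is the roughness visible in the test graphs. It may be far below the true roughness.

Call a pair $(a,b)$ *plausible at $x$* if $\hat B\le b\le\Lambda$ and there are numbers $s\in[0,\hat\sigma]$ and $u_\tau$ such that, for all $\tau,\tau'\in T$,

$$|u_\tau-a|\le b\tau^\beta,\qquad|y_\tau(x)-u_\tau|\le sw_\tau,\qquad|u_\tau-u_{\tau'}|\le\hat Bv_{\tau\tau'}+(\hat\sigma-s)w_{\tau\tau'}.\tag{6}$$

Here $a$ is a candidate for $f(x)/\nu$, $b$ for the roughness, $u_\tau$ for $Ey_\tau(x)$ and $s$ for the size of the noise at $x$. The term $\hat\sigma-s$ expresses the trade-off mentioned in § 1. The constraints are linear, so the plausible pairs form a polygon. The estimate is

$$\hat f(x)=\tfrac12\nu\,[\max\{a-\omega(\hat\sigma,b)\}+\min\{a+\omega(\hat\sigma,b)\}],\tag{7}$$

both extrema being taken over that polygon. If the polygon is empty, or if $\hat\sigma>\Lambda$, put $\hat f(x)=f_n(x;\delta,h)$.

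PROPOSITION. *Let $f$ belong to a uniformly equicontinuous family of densities, and put $\sigma=(\sup f)^{1/2}$ and $m_\tau=Ey_\tau$. Suppose that $\sigma+3\eta\le\Lambda$ and that, for some $B\le\Lambda$,*

$$\sup|m_\tau-f/\nu|\le B\tau^\beta,\qquad\sup|m_\tau-m_{\tau'}|\le Bv_{\tau\tau'}\qquad(\tau,\tau'\in T).\tag{8}$$

*Then, for either form of the method, with probability tending to one,*

$$\sup|\hat f-f|\le\nu\{\omega(\sigma+3\eta,B)+\eta\}.$$

*The convergence is uniform in $f$, $B$ and $h$, and in $\beta$ over a compact set served by $T$.*

In the first form the second condition in (8) follows from the first. The estimator of Theorem 1 is (7), with $\eta$ decreasing, $\Lambda$ increasing and $\delta$ approaching optimality, all sufficiently slowly. The result is asymptotic, and no claim is made about moderate sample sizes.

## 3. Some consequences and limitations

Define $\gamma(\delta)=\sup\{|g(0)-\int\delta g|:[g]\le1\}$. Rescaling gives

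$$\sup|Ef_n(\cdot;\delta,h)-f|\le\gamma(\delta)[f]h^\beta.\tag{9}$$

Consider first $d=1$ and $\beta=2$. Theorem 1 gives a fully automatic estimator whose uniform error, for every density with bounded second derivative, is at most

$$\{A+o_p(1)\}(\sup|f''|)^{1/5}(\tfrac25n^{-1}\log n\,\sup f)^{2/5}.$$

Here $A$ is the supremum of $\|g\|^{-4/5}$ subject to $g(0)=1$ and $|g''|\le1$; see Leonov (1997) for the exact solution. Elementary bounds will suffice for us. The even part of any such $g$ is at least $1-x^2/2$, so that $\|g\|^2\ge16\sqrt2/15$.

In the other direction, let $a+b=2$, with $a,b>0$. Take $g$ even, with $g(0)=1$, with $g''=-a$ for $|x|<(b/a)^{1/2}$, with $g''=b$ on the adjoining intervals of length $(a/b)^{1/2}$, and with $g=0$ elsewhere. Then

$$\tfrac12\|g\|^2=(b/a)^{1/2}(1-b/3+b^2/20)+(a/b)^{1/2}a^2/20.\tag{10}$$

Putting $a=b=1$, we find that $0.842<A<0.849$.

Next let $\delta$ be any nonnegative spherically symmetric kernel, such as Silverman's, in any dimension. If $|\nabla^2f|\le L$, the mean of $f$ over a sphere of radius $t$ has derivative at most $Lt/d$ in modulus. Hence (8) holds in the second form, with $B=Lh^2\int|x|^2\delta/(2d\nu)$. Up to the tolerance $\eta$, the method therefore matches the best sum of maximal bias and maximal noise available with that kernel when $L$ is known.

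It is natural to ask whether something simpler than (7) would do. Say that an estimator $f_n^*$ has *price at most $C$* if, for all $L$, all $M\le M_L$ and all $\epsilon>0$,

$$\sup_{f\in\mathcal F(L,M)}\operatorname{pr}\{\sup|f_n^*-f|>(C+\epsilon)Ar_n\}\to0.$$

The estimator of Theorem 1 has price one, by Markov's inequality with $p$ large.

THEOREM 2. *For any of the seminorms of § 2:*

*(a) if $\delta$ is a fixed kernel with $\gamma(\delta)<\infty$, no data-dependent width $\hat h$ gives $f_n(\cdot;\delta,\hat h)$ price one;*

*(b) if $f_n^*(x)$ is determined by the set of observations within distance $n^{-1/(2\beta+d)+o(1)}$ of $x$, then its price is at least $2^{1-\theta}$.*

*Moreover:*

*(c) there is $\beta_0>0$, depending on $d$, such that for the Hölder seminorm of any order $\beta<\beta_0$ no estimator has price one.*

Thus the estimator must look at distant observations, yet must do more with them than select a width. For $d=1$ and $\beta=2$ the factor in (b) is about $1.74$.

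Part (c) shows that Theorem 1 needs some restriction on $\beta$. I do not claim that $d/2$ is the exact boundary. The remaining Hölder orders, and the Laplacian seminorm with $d\ge5$, are left open.

## 4. The case of unknown order

In this section the seminorms are the Hölder seminorms. Define

$$A^*=\sup\{g(0):\|g\|\le1,\ [g+q]\le1\text{ for some polynomial }q\}.$$

THEOREM 3. *There is an estimator $\tilde f_n$, depending only on $d$, such that for all $\beta\ge d/2$, $L>0$, $0<M\le M_L$ and $\epsilon>0$*

$$\sup_{f\in\mathcal F(L,M)}\operatorname{pr}\{\sup|\tilde f_n-f|>(1+\epsilon)A^*r_n\}\to0.$$

*If $\beta$ is not an even integer then $A^*=A$, so that $\tilde f_n$ is exactly minimax in probability.*

*If $\beta$ is an even integer, then (2) holds with $A^*$ in place of $A$ for every estimator whose uniform error is $o_p(r_n)$ at each density having bounded derivatives of all orders.*

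The last condition is satisfied by any estimator which attains the optimal rate for some higher order, and in particular by $\tilde f_n$. Theorem 3 concerns probabilities rather than moments, so it does not conflict with Lepski (1992).

The exception is real. For $d=1$ and $\beta=2$, take $a=\frac32$ and $b=\frac12$ in (10), with $q=x^2/4$. This gives $A^*>0.88>A$. In Silverman's case, therefore, it costs nothing to be ignorant of $\sup|f''|$, but there is a cost for also exploiting any higher derivatives that may exist.

## 5. The theoretical background

The phrase 'with high probability' means with probability tending to one, uniformly in the quantities under discussion. Two standard facts will be used.

The first is that the observations falling in a set of probability $\pi$ are within total variation distance $\pi$ of a Poisson process with the same mean measure (Barbour & Hall, 1984).

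The second is the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, § 2.3), in the following case. Suppose that $\log EN^{\lambda Z_N}/\log N\to a\lambda+b\lambda^2$ for all real $\lambda$, where $b>0$. Then $\operatorname{pr}(Z_N>t)=N^{-(t-a)^2/(4b)+o(1)}$ for $t>a$.

For a Lipschitz function $\kappa$ of compact support, put

$$\xi_\kappa(x)=\{f_n(x;\kappa,h)-Ef_n(x;\kappa,h)\}/\nu(h).$$

Part (i) of the next lemma is a uniform version of a familiar result (Giné & Guillou, 2002). Part (ii) is the extension of Silverman's principle on which the method rests.

LEMMA 1. *Let $\|\kappa\|=\|\kappa'\|=1$ and $\eta>0$. The following hold uniformly for $f$ in a uniformly equicontinuous family and $h$ satisfying (3).*

*(i) For some $c'>0$, $\operatorname{pr}(\sup|\xi_\kappa|>\sigma+\eta)=O(n^{-c'})$. With high probability $\sup|\xi_\kappa|\ge\sigma-\eta$. Every moment of $\sup|\xi_\kappa|$ is bounded.*

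*(ii) Uniformly over nonempty nonrandom sets $S\subset R^d$, with high probability*

$$\sup\nolimits_S|\xi_\kappa|\le\sup\nolimits_S\xi_{\kappa'}+\eta.$$

*Proof.* Put $N=h^{-d}$, and note that the densities in the family are uniformly bounded. For a Poisson sample and fixed $\lambda$,

$$\log EN^{2\lambda\xi_\kappa(x)}=nh^d\int\{e^{\lambda\nu\kappa(u)}-1-\lambda\nu\kappa(u)\}f(x-hu)\,du=\{\lambda^2f(x)+o(1)\}\log N.$$

This is an upper bound for the sample of fixed size, because $(1+t)^n\le e^{nt}$. Hence, for fixed $z>0$ and bounded $t>0$,

$$\operatorname{pr}\{|\xi_\kappa(x)|>t\}\le N^{-t^2/z^2+o(1)}\quad\text{if }f(x)\le z^2+o(1).\tag{11}$$

For the Poisson sample, $\operatorname{pr}\{\xi_\kappa(x)>t\}\ge N^{-t^2/z^2+o(1)}$ if $f(x)\ge z^2$. Uniformity here follows by passing to subsequences along which $f(x)$ and $t$ converge.

Divide $R^d$ into cubes $Q$ of side $h$. Let $\pi_Q$ be the probability that an observation contributes to the estimate at some point of $Q$, so that $\sum\pi_Q=O(1)$. Call $Q$ light if $\pi_Q<n^{-2}$. The probability that some light cube receives $l$ or more contributions is at most the sum of $(n\pi_Q)^l$ over light cubes, which is $O(n^{2-l})$. Outside this event $\xi_\kappa=o(1)$ on all light cubes.

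There are $O(n^2)$ other cubes. In each place two lattices, of meshes $h/n$ and $h/\log n$. Moving $x$ to the fine lattice changes $\xi_\kappa(x)$ by $o(1)$. By Bernstein's inequality, a further move to the coarse lattice changes it by more than $\eta/2$ with probability at most $\exp(-c''\log^3n)$, for some $c''>0$. So if $S$ meets $J$ cubes which are not light, and $f\le z^2$ on $S$, then for every $l$

$$\operatorname{pr}(\sup\nolimits_S|\xi_\kappa|>t+\eta)\le JN^{-t^2/z^2+o(1)}+O(n^{-l}).\tag{12}$$

Since $\sup|\xi_\kappa|=O(n)$ always, taking $t$ large bounds the moments.

Now split $S$ into the boundedly many sets $S_i$ on which $i\eta\le f^{1/2}<(i+1)\eta$. By (12), both $|\xi_\kappa|$ and $|\xi_{\kappa'}|$ are at most $C\eta$ on $S_0$ with probability $1-O(n^{-c'})$, where $C$ depends only on $c$.

For $i\ge1$, write $N^{\alpha^2}$ for the number of cubes meeting a nonempty $S_i$. Each has probability at least $\eta^2h^d/2$, so $0\le\alpha\le1+o(1)$. Apply (12) with $z=(i+1)\eta$ and $t=z\alpha+\eta$ to obtain, with probability $1-O(n^{-c'})$,

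$$\sup\nolimits_{S_i}|\xi_\kappa|\le i\eta\alpha+4\eta.$$

We claim that, with high probability,

$$\sup\nolimits_{S_i}\xi_{\kappa'}\ge i\eta\alpha-3\eta.$$

If $i\alpha\le2$ this follows from (11) at any one point. Otherwise choose $\lfloor N^{\alpha^2}/\log n\rfloor$ points of $S_i$ at which the kernels have disjoint supports. These supports have total probability $O(1/\log n)$, so the sample in them may be treated as Poisson. The values of $\xi_{\kappa'}$ at the chosen points are then independent. Each exceeds $i\eta\alpha-\eta$ with probability at least $N^{-(\alpha-1/i)^2+o(1)}$, and the claim follows.

The last two displays give (ii) and the upper bound in (i), with a fixed multiple of $\eta$ in place of $\eta$. For the lower bound in (i), we may suppose that $\sigma\ge3\eta$. Take $S=R^d$. By equicontinuity some $S_i$ with $i\eta\ge\sigma-2\eta$ has $\alpha=1-o(1)$. Since $\eta$ is arbitrary, the proof is complete. ∎

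The next lemma is deterministic.

LEMMA 2. *If $\hat\sigma\le\Lambda$, any two pairs plausible at the same point satisfy*

$$|a-a'|\le\omega(\hat\sigma,b)+\omega(\hat\sigma,b')+2\eta.$$

*Proof.* Suppose that $b'\le b$, and let $s$ and $u_\tau$ be the numbers attached to $(a,b)$. Of the other pair we use only that $\hat B\le b'$ and that

$$|u_\tau-a'|\le b'\tau^\beta+(\hat\sigma+s)w_\tau\qquad(\tau\in T).\tag{13}$$

Consider the first form. Adding $|a-u_\tau|\le b\tau^\beta$ to (13) and minimizing over $T$ gives

$$|a-a'|\le\omega(\hat\sigma+s,b+b')+\eta.$$

By the last constraint in (6), the intervals with centres $u_\tau$ and half-lengths $b'\tau^\beta+(\hat\sigma-s)w_\tau$ meet in pairs. They therefore have a common point $z$. For every $\tau\in T$,

$$|a-z|\le(b+b')\tau^\beta+(\hat\sigma-s)w_\tau,\qquad|z-a'|\le2b'\tau^\beta+2\hat\sigma w_\tau.$$

Minimizing these separately gives a second bound,

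$$|a-a'|\le\omega(\hat\sigma-s,b+b')+2\omega(\hat\sigma,b')+2\eta.$$

If the lemma were false we should thus have, for both choices of sign,

$$\omega(\hat\sigma\pm s,b+b')>\omega(\hat\sigma,b)\pm\omega(\hat\sigma,b')\ge0.$$

Put $p=1/(1-\theta)$, $p'=1/\theta$, $U=b^\theta$ and $V=b'^\theta$. Raise both inequalities to the power $p$ and add. By (4) the terms in $s$ cancel, leaving

$$2(U^{p'}+V^{p'})^{p-1}>(U+V)^p+(U-V)^p.$$

Clarkson's (1936, Theorem 2) inequality states that the left side is at most the right side for conjugate exponents with $1<p\le2$. The condition $p\le2$ is precisely $\beta\ge d/2$, so we have a contradiction.

For the second form, let $\tau$ and $\tau'$ be minimizers over $T$ in (4) for $(\hat\sigma,b)$ and $(\hat\sigma,b')$. Since $b'\le b$, we may take $\tau\le\tau'$. With $\bar u=\frac12(u_\tau+u_{\tau'})$, (6) and (13) give

$$|a-\bar u|\le b\tau^\beta+\tfrac12b'(\tau'^\beta-\tau^\beta)+\tfrac12(\hat\sigma-s)(w_\tau+w_{\tau'}),$$

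$$|\bar u-a'|\le\tfrac12b'(\tau'^\beta+\tau^\beta)+\tfrac12(\hat\sigma+s)(w_\tau+w_{\tau'}).$$

The right sides add to $(b\tau^\beta+\hat\sigma w_\tau)+(b'\tau'^\beta+\hat\sigma w_{\tau'})$, as required. ∎

*Proof of the Proposition.* Put $s(x)=\max_\tau|y_\tau(x)-m_\tau(x)|/w_\tau$. By Lemma 1(i) and (8), with high probability

$$\sigma+\tfrac32\eta\le\hat\sigma\le\sigma+3\eta,\qquad\sup s\le\hat\sigma,\qquad\hat B\le B.$$

For each ordered pair $\tau\ne\tau'$ put $\kappa'=(\delta_\tau-\delta_{\tau'})/w_{\tau\tau'}$ and $H=(m_\tau-m_{\tau'})/w_{\tau\tau'}$. The function $H$ is nonrandom and, by (8), uniformly bounded. So $R^d$ splits into boundedly many nonrandom sets $S$ on each of which $H$ varies by at most $\eta/2$.

Apply Lemma 1(ii), with tolerance $\eta/2$, to each of these sets and each $\kappa=\delta_{\tau''}/w_{\tau''}$ with $\tau''\in T$. With high probability, for all $S$ and all $x\in S$,

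$$H(x)+s(x)\le\inf\nolimits_SH+\sup\nolimits_S\xi_{\kappa'}+\eta\le\sup|y_\tau-y_{\tau'}|/w_{\tau\tau'}+\eta.$$

Together with (5), this gives, for all $x$, $\tau$ and $\tau'$,

$$|m_\tau(x)-m_{\tau'}(x)|\le\hat Bv_{\tau\tau'}+\{\hat\sigma-s(x)\}w_{\tau\tau'}.$$

Hence the true pair $(f(x)/\nu,B)$ is plausible at every $x$, with $s=s(x)$ and $u_\tau=m_\tau(x)$.

The maximum in (7) is therefore at least $f(x)/\nu-\omega(\hat\sigma,B)$, and the minimum is at most $f(x)/\nu+\omega(\hat\sigma,B)$. By Lemma 2 the maximum exceeds the minimum by at most $2\eta$. Their average is thus within $\omega(\hat\sigma,B)+\eta$ of $f(x)/\nu$. ∎

It remains to choose the kernel. Say that $\delta$ reproduces degree $l$ if $\int\delta q=q(0)$ for all polynomials $q$ of degree at most $l$. By a *shape* we mean an infinitely differentiable function with compact support and integral zero.

LEMMA 3. *(i) The infimum of $\gamma(\delta)+\|\delta\|$ over smooth kernels is $A$. In the Hölder case, the infimum over smooth kernels reproducing any given degree $l\ge\beta$ is $A^*$. The suprema defining $A$ and $A^*$ are finite and attained.*

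*(ii) In the definition of $A^*$, $q$ has degree at most $\beta$. If $\beta$ is not an even integer then $A^*=A$.*

*(iii) Let $e\in L^2$ be continuous, with $[e+q]<\infty$. Here $q=0$ or, in the Hölder case with $\beta$ an integer, $q$ is a homogeneous polynomial of degree $\beta$. Then $[q]\le[e+q]$, and there is a sequence of shapes $g$ with $\|g-e\|\to0$, $g(0)\to e(0)$ and $\limsup[g+q]\le[e+q]$.*

*Proof.* We begin with (ii). If $[g+q]\le1$ then $g+q=O(1+|x|^\beta)$. Since $g\in L^2$, the degree of $q$ is at most $\beta$. If $\beta$ is not an integer, it follows that $[q]=0$. If $\beta$ is odd, the same is true after $g$ and $q$ are replaced by their even parts.

For (i) in the Hölder case, let $\delta$ range over smooth kernels reproducing degree $l\ge k$. Let $g$ range over functions with $[g]\le1$ whose derivatives of orders $0,\ldots,k$ vanish at the origin; this set is compact under locally uniform convergence. Let $e$ range over the weakly compact unit ball of $L^2$. Then

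$$\gamma(\delta)+\|\delta\|=\max_{g,e}\Big\{g(0)-\int\delta(g-e)\Big\}.$$

The expression in braces is affine in $\delta$, and affine and continuous in $(g,e)$. By the minimax theorem (Fan, 1953), the infimum over $\delta$ may be taken inside the maximum. It is then $-\infty$ unless $g-e$ is almost everywhere a polynomial of degree at most $l$. In that case it equals $e(0)$, for the continuous version of $e$. This gives $A$ when $l=k$, and $A^*$ when $l\ge\beta$. A kernel which does not reproduce degree $k$ has $\gamma(\delta)=\infty$.

For the Laplacian, use the same argument with $l=0$, $g(0)=0$ and all three functions spherically symmetric. Averaging over rotations shows that this changes neither $A$ nor $\gamma(\delta)$. Compactness holds because the radial derivative of $g$ is at most $|x|/d$ in modulus. No other kernel does better, since $A\le\gamma(\delta)+\|\delta\|$ directly from the definitions.

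For (iii), convolve $e$ with a smooth probability density of compact support. This does not increase $[e+q]$. Letting that density spread out shows that $[q]\le[e+q]$. Letting it concentrate, we may suppose that $e$ has bounded derivatives of all orders.

Let $\chi$ be smooth and of compact support, with $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz's rule, $[\chi(\cdot/R)e+q]\le[e+q]+o(1)$ as $R\to\infty$. Finally make the integral zero by subtracting a multiple of $\chi(\cdot/R')$. The effect of this vanishes as $R'\to\infty$. ∎

*Proof of the upper bound in Theorem 1.* By (9), applied with a smooth kernel, the densities with $[f]\le L$ are uniformly bounded and uniformly equicontinuous.

Fix an integer $j$, and consider $L,M\in[1/j,j]$. In cases (a) and (c) use the first form of the method, with a kernel for which $\gamma(\delta)+\|\delta\|\le(1+1/j)A$.

In case (b) use the second form with $\delta=e/\int e$, where $e=(R-|x|)_+$ and $\|e\|=1$. Here $\gamma(\delta)=\int|x|\delta=\int(R-e)\delta$ and $\|\delta\|=\int e\delta$, so that $\gamma(\delta)+\|\delta\|=R\le A$. The second condition in (8) will hold because $|f(x-\tau hu)-f(x-\tau'hu)|\le Lh|u||\tau-\tau'|$.

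Take $h=(n^{-1}\log n)^{1/(2\beta+d)}$, so that $\nu\sim(2\theta)^{1/2}h^\beta$. By (9), (8) holds with $B=\gamma(\delta)Lh^\beta/\nu$, which is bounded. Choose $\tau$ in (4) so that $L(\tau h)^\beta=M^{1/2}\nu\tau^{-d/2}$. This shows that

$$\nu\,\omega(M^{1/2},B)\le\{\gamma(\delta)+\|\delta\|+o(1)\}r_n.$$

For small $\eta$ and large $\Lambda$, the Proposition now gives $\sup|\hat f-f|\le(1+2/j)Ar_n$ with high probability.

By (6) with $\tau=1$, $\hat f$ always differs from $f_n(\cdot;\delta,h)$ by at most a constant multiple of $\nu$. So by Lemma 1(i) all moments of $\sup|\hat f-f|/r_n$ are bounded. Hence there is $n_j$ such that

$$(E\sup|\hat f-f|^j)^{1/j}\le(1+3/j)Ar_n$$

for $n\ge n_j$, all $L,M\in[1/j,j]$ and all $f\in\mathcal F(L,M)$. Take the $n_j$ increasing, and use the $j$th estimator for $n_j\le n<n_{j+1}$. ∎

## 6. The theory for unknown order

This section proves the upper bound in Theorem 3. Fix an integer $j\ge d$. Let $\mathcal B$ be the compact set of those $\beta\in[d/2,j]$ which are integers or lie at least $1/j$ from every integer. On $\mathcal B$ the constant $A^*$ is bounded away from zero and infinity.

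Fix also $\epsilon\in(0,1)$. We construct an estimator whose error is at most $(A^*+C\epsilon)r_n$ with high probability, uniformly for $\beta\in\mathcal B$, $L,M\in[1/j,j]$ and $f\in\mathcal F(L,M)$. Here $C$ denotes constants depending only on $j$ and $d$, while $C_0,C_1,C_2$ may depend also on $\epsilon$. The diagonal argument of § 5 then completes the proof. The densities concerned form a uniformly equicontinuous family, by (9).

*The kernels.* Use only smooth kernels reproducing degree $j$. Between consecutive integers, $\gamma(\delta)$ is upper semicontinuous in $\beta$, by the Arzelà–Ascoli theorem. There $A^*=A$ is lower semicontinuous. Indeed, by Lemma 3(iii) and rescaling, it is the supremum over nonzero shapes of $g(0)\|g\|^{\theta-1}[g]^{-\theta}$, and $\log[g]$ is finite and convex in $\beta$.

A kernel satisfying

$$\gamma(\delta)+\|\delta\|<A^*+\epsilon\tag{14}$$

at one point of $\mathcal B$ therefore does so on a neighbourhood of that point in $\mathcal B$. By compactness there are a finite set $\mathcal K$ of kernels, a number $\eta_0>0$ and a map $\beta'\mapsto\delta^{\beta'}\in\mathcal K$ such that $\delta^{\beta'}$ satisfies (14) at all $\beta\in\mathcal B$ within $\eta_0$ of $\beta'$. Fix any $\delta^0\in\mathcal K$.

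*A pilot estimate.* Let $\mathcal H$ consist of the integer powers of $1+\epsilon$ which satisfy (3) with $c=d/(2j+2d)$. It has $O(\log n)$ elements. Put

$$\tilde\sigma=\{\sup f_n(\cdot;\delta^0,n^{-1/(2d)})\}^{1/2}+\epsilon.$$

By Lemma 1(i), with high probability $\tilde\sigma\le M^{1/2}+2\epsilon$ and, for all $\delta\in\mathcal K$ and $h\in\mathcal H$, the random error of $f_n(\cdot;\delta,h)$ is at most $\tilde\sigma\|\delta\|\nu(h)$.

Let $\hat h$ be the largest $h\in\mathcal H$ such that

$$\sup|f_n(\cdot;\delta,h')-f_n(\cdot;\delta^0,h)|\le\tilde\sigma\|\delta\|\nu(h')+C_0\nu(h)\tag{15}$$

for all $\delta\in\mathcal K$ and all $h'\le h$ in $\mathcal H$. If there is no such $h$, take the least element of $\mathcal H$. The pilot estimate is $\bar f=f_n(\cdot;\delta^0,\hat h)$.

Define $h_*$ by $Lh_*^\beta=r_n$, so that $M^{1/2}\nu(h_*)\sim r_n$. Let $h_0$ be the largest element of $\mathcal H$ not exceeding $h_*$. At widths up to $h_0$ all biases are $O\{\nu(h_0)\}$. So if $C_0$ is large, then with high probability $h_0$ satisfies (15) and $\hat h\ge h_0$.

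For each $h\in\mathcal H$ choose a nonrandom point $x_h$ maximizing $|Ef_n(\cdot;\delta^\beta,h_0)-Ef_n(\cdot;\delta^0,h)|$. By (11), the largest random error of $f_n(\cdot;\delta^\beta,h_0)$ at these $O(\log n)$ points is $o_p(r_n)$. Evaluate (15) at $x_{\hat h}$, with $\delta=\delta^\beta$, $h'=h_0$ and $h=\hat h$. This shows that the maximum just defined is, for $h=\hat h$, at most

$$\tilde\sigma\|\delta^\beta\|\nu(h_0)+(C_0+\tilde\sigma\|\delta^0\|)\nu(\hat h)+o_p(r_n).$$

Add the bias of $f_n(\cdot;\delta^\beta,h_0)$, which is at most $\gamma(\delta^\beta)r_n$, and the random error of $\bar f$. By (14), with high probability,

$$\sup|\bar f-f|\le(A^*+C\epsilon)r_n+C_1\nu(\hat h).\tag{16}$$

*The final estimate.* Choose $C_2>1$ so that $2C_1\nu(C_2h_0)\le\epsilon r_n$ for large $n$. Let $\beta(h)$ be the point of $[d/2,j]$ nearest to $\frac12\{\log n/\log(1/h)-d\}$. Let $\hat f^h$ be the estimate (7) in its first form, with reference width $h$, order $\beta(h)$, kernel $\delta^{\beta(h)}$, $\eta=\epsilon$ and $\Lambda$ to be specified. Define $\tilde f(x)$ to be the point of the interval

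$$[\bar f(x)-C_1\nu(\hat h),\ \bar f(x)+C_1\nu(\hat h)]$$

nearest to $\hat f^{\hat h}(x)$. If $\hat h>C_2h_0$, the required bound follows at once from (16).

There remain the boundedly many $h\in\mathcal H$ between $h_0$ and $C_2h_0$. For these $\beta(h)\to\beta$ uniformly, so $\delta=\delta^{\beta(h)}$ eventually satisfies (14). Since $T$ is finite, (8) holds at order $\beta(h)$ with

$$B=\{1+o(1)\}\gamma(\delta)Lh^\beta/\nu(h),$$

where $\gamma(\delta)$ refers to the true order. This has an eventual upper bound not depending on $T$, and we take $\Lambda$ greater than that bound and than $j^{1/2}+3$.

Apply the Proposition, and put $\tau=h_*/h$ in (4). With high probability, for all these $h$,

$$\sup|\hat f^h-f|\le(A^*+C\epsilon)r_n.$$

Thus if $h_0\le\hat h\le C_2h_0$, the interval $f(x)\pm(A^*+C\epsilon)r_n$ contains $\hat f^{\hat h}(x)$. By (16) it also meets the interval defining $\tilde f(x)$. It therefore contains $\tilde f(x)$. ∎

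## 7. The lower bounds

All the lower bounds use one construction. Fix $L$, $M\le M_L$ and a small $\eta>0$. Let $q$ be as in Lemma 3(iii), with $[q]<1$. Except in the proof of Theorem 3 we take $q=0$.

*The background density.* There is a density $f_0$, with bounded derivatives of all orders, such that

$$[f_0]<L,\qquad(1-\eta)M<f_0(0)\le\sup f_0<M,$$

and such that $D^\beta f_0(0)=LD^\beta q$ if $\beta$ is an integer. For the displayed properties, take a density with $[f]\le L$ and $\sup f>(1-\eta)M$, and dilate, mollify and translate it.

For the last property, let $q_0$ be the term of degree $\beta$ in the Taylor series of $f_0$ at the origin. Add $\zeta(t\log|x|)(Lq-q_0)$ to $f_0$, where $\zeta$ decreases smoothly from $1$ on $(-\infty,-2]$ to $0$ on $[-1,\infty)$. As $t\downarrow0$, the derivative of order $\beta$ on the region affected is uniformly $(1-\zeta)D^\beta q_0+\zeta LD^\beta q+o(1)$. So the seminorm remains below $L$. The small change of mass can be corrected smoothly away from the origin.

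*The cells.* Define $h$ by $Lh^\beta=r_n$ and put $N=h^{-d}$, so that $nh^dr_n^2\sim2M\log N$. Within distance $1/\log n$ of the origin choose $J=N^{1-o(1)}$ disjoint balls, called cells, with centres $x_i$. Their common radius is at least $h\log n$ and at most $hn^{o(1)}$. Consider the densities

$$f(x)=f_0(x)+r_n\sum_{i=1}^Jg^{(i)}\{(x-x_i)/h\},\tag{17}$$

where the $g^{(i)}$ are taken from a fixed finite list of shapes.

If $[f_0]<\lambda L$ and all $[g^{(i)}+q]<\lambda$, then $f\in\mathcal F(\lambda L,M)$ for large $n$. For integer $\beta$ this is checked pointwise on $D^\beta f$. Otherwise, note that $f_0$ contributes $o(1)$ to the Hölder ratio at distances below $h^{1/2}$, while the sum contributes $o(1)$ at greater distances and between the supports of different terms.

The observations in the cells are sufficient, and the cells have total probability $o(1)$. We may therefore treat these observations as a Poisson process, so that the cells are independent. Let $p_g$ be the likelihood for a cell with shape $g$. The Poisson formula and a Taylor expansion give, for each real $\lambda$ and uniformly over cells,

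$$\log\int p_g^{1-\lambda}p_{g'}^\lambda=\{\lambda(\lambda-1)\mu^2+o(1)\}\log N,\qquad\mu=\|g-g'\|\{M/f_0(0)\}^{1/2}.\tag{18}$$

We always take $\eta$ so small that the strict inequalities imposed on $\|g-g'\|$ hold also for $\mu$.

LEMMA 4. *(i) If $\mu<1$, and $N^{1-o(1)}$ cells have shape $g$, then changing one of them, chosen at random, to $g'$ alters the law of the data by $o(1)$ in total variation.*

*(ii) If $|\mu-1|<s\le1$, the sum over cells of $\int\min(p_g,N^{s^2-1}p_{g'})$ tends to infinity.*

*Proof.* In (i) the likelihood ratio $Z$ is an average of independent variables of mean one. The inequality of von Bahr & Esseen (1965) states that $E|\sum Y_i|^\lambda\le2\sum E|Y_i|^\lambda$ for independent centred variables and $1\le\lambda\le2$. With (18) it gives

$$E|Z-1|^\lambda\le N^{(\lambda-1)(\lambda\mu^2-1)+o(1)},$$

which tends to zero for $\lambda$ slightly greater than one.

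In (ii) each integral is at least the probability under $p_g$ that $p_{g'}/p_g>N^{1-s^2}$. By (18) and the Gärtner–Ellis theorem this is $N^{-I+o(1)}$, where $I=(1-s^2+\mu^2)^2/(4\mu^2)<1$. ∎

*Proof of (2).* By Lemma 3 there is a shape with $[g]<1$, $0<\|g\|<1$ and $g(0)>(1-\epsilon)A$. Give the cells the shapes $\pm g$, with independent fair signs. An estimate with error at most $(1-\epsilon)Ar_n$ determines every sign. The probability of doing so is at most the product over cells of $1-\frac12\int\min(p_g,p_{-g})$. This tends to zero by Lemma 4(ii) with $s=1$. The proof of Theorem 1 is now complete. ∎

*Proof of the lower bound in Theorem 3.* By Lemma 3 there are $q$ and a shape $g$ with $[q]<1$, $[g+q]<1$, $\|g\|<1$ and $g(0)>(1-\epsilon)A^*$. By assumption $\sup|f_n^*-f_0|=o_p(r_n)$ under $f_0$. By Lemma 4(i) this remains true when $g$ is inserted in a random cell. The error at the centre of that cell is then $\{g(0)+o_p(1)\}r_n$. ∎

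*Proof of Theorem 2(a).* Suppose that the price is one. We first construct a density under which $\hat h/h$ is confined to a fixed interval. Let $G\ne0$ be smooth and of compact support, and let it annihilate polynomials of degree at most $\beta$. Let $f\in\mathcal F(L,M)$ be of the form (17), with $\eta<\frac12$, and put $\Delta^\tau=f_n(\cdot;\delta,\tau h)-f$.

For small $t$ and $\tau\le t^2$, the random part of $G_{th}*\Delta^\tau$ is $\nu\,\delta_{\tau h}*\xi_{G_t}$, and its mean is at most $Ct^{2\beta}r_n$ in modulus. Apply Lemma 1(i) to $G_t$ and its first derivatives. With high probability, for all such $\tau$,

$$\sup|\xi_{G_t}|\ge C^{-1}t^{-d/2},\qquad\sup|\delta_{\tau h}*\xi_{G_t}-\xi_{G_t}|\le Ct^{1-d/2},$$

where $C$ depends neither on $t$ nor on the shapes. So there is $\tau_0>0$, independent of the shapes, such that with high probability $\sup|\Delta^\tau|>2Ar_n$ for all $\tau\le\tau_0$.

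Next put $W=G*G$. By dilating a nonzero shape, find $t$ and a shape $g^0$ with $[g^0]<1$ and $\sup|W_t*g^0|>3A\int|W|$. Give one cell this shape. Since $W_{th}*f_0=o(r_n)$, we have $\sup|W_{th}*f|>3Ar_n\int|W|$ for large $n$. On the other hand,

$$W_{th}*f_n(\cdot;\delta,\tau h)=(G_t*\delta_\tau)_h*f_n(\cdot;G_t,h).$$

With high probability the last factor is bounded by a constant multiple of $r_n$. Also $\int|G_t*\delta_\tau|\to0$ as $\tau\to\infty$, because $\int G=0$. So for some $\tau_1$, with high probability $\sup|\Delta^\tau|>2Ar_n$ for all $\tau\ge\tau_1$. Price one therefore forces $\tau_0\le\hat h/h\le\tau_1$ with high probability.

Give all the other cells a shape $g$ with $[g]<1$ and $g(0)>0$, so narrow that $\|g\|\,\|\delta_{\tau_0}\|\le g(0)/2$. Let $e$ attain the supremum $A$, and put $e^\lambda(x)=\lambda^\theta e(\lambda^{2\theta/d}x)$. Then $\|e^\lambda\|\le1$ and $[e^\lambda]\le\lambda$.

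As $\lambda\to\infty$, $(\delta_\tau*e^\lambda)(0)\to0$ uniformly for $\tau\ge\tau_0$. This is clear if $e$ is integrable, and follows in general by approximation in $L^2$. Also $(\lambda+1)^\theta-\lambda^\theta\to0$. Fix a large $\lambda$, shrink $e^\lambda$ slightly, approximate it by a shape and add it to $g$. We obtain a shape $g'$ with $[g']<\lambda+1$, $\|g'-g\|<1$ and

$$g'(0)-(\delta_\tau*g')(0)\ge A(\lambda+1)^\theta+g(0)/4\qquad(\tau\ge\tau_0).$$

Change a random cell from $g$ to $g'$. By Lemma 4(i), $\hat h/h$ still lies in $[\tau_0,\tau_1]$ with high probability. Consider the error at the centre of the changed cell, uniformly over this range of $\tau$.

The bias due to $f_0$ is $o(r_n)$, by Taylor's theorem. The other cells do not contribute. The random error is $o_p(r_n)$, because $\xi_{\delta_\tau}$ and its derivative with respect to $\tau$ have variance $O(1/\log n)$ at any one point. The error is therefore at least

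$$\{A(\lambda+1)^\theta+g(0)/4-o_p(1)\}r_n,$$

which contradicts price one on $\mathcal F\{(\lambda+1)L,M\}$. ∎

*Proof of Theorem 2(b).* Suppose that the price is at most $C<2^{1-\theta}$. Choose $\rho\in(0,1)$ with $C(1+\rho^\theta)<2^{1-\theta}$. Take $M\le M_{\rho L}$, and construct $f_0$ with $[f_0]<\rho L$. By rescaling and Lemma 3, there is a shape with $[g]<1$, $0<\|g\|<2$ and $g(0)>CA(1+\rho^\theta)$.

Take the cells so large that $f_n^*(x_i)$ depends only on the $i$th cell. Compare $f_0\in\mathcal F(\rho L,M)$ with the member of $\mathcal F(L,M)$ which has shape $g$ in every cell. Thresholding $f_n^*(x_i)-f_0(x_i)$ gives a test in each cell, and under either density all these tests are correct with high probability. The tests are independent, so the sum of all their error probabilities tends to zero. This contradicts Lemma 4(ii) with $s=1$. ∎

*Proof of Theorem 2(c).* Let $\beta<1$ and $\rho=1/9$. Take $M\le M_{\rho L}$ and $[f_0]<\rho L$. Put

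$$g^1=(R^\beta-|x|^\beta)_+,\qquad g^2=-\rho g^1,\qquad g^3=\min(g^1,\tfrac12\rho R^\beta),$$

with $R$ chosen so that $\|g^1-g^2\|=3/2$. Among functions with $[g]\le1$ and the same value at the origin, $g^1$ has least norm. Hence

$$g^1(0)-g^2(0)=A(1+\rho)^\theta(3/2)^{1-\theta}.$$

This exceeds $A(1+\rho^\theta)$ for small $\beta$. Indeed the logarithm of the ratio vanishes at $\theta=1$, and its derivative there with respect to $1-\theta$ is $\log\frac32-\log\frac{10}9-\frac1{10}\log9>0$.

Put $t=(1-\rho/2)^{1/\beta}$, which tends to zero with $\beta$. Since $\{(t+z)^\beta-t^\beta\}/z^\beta$ increases with $z$, we have $[g^3]\le\frac12\rho(1-t)^{-\beta}$. Also $\|g^1-g^3\|=t^{\beta+d/2}\|g^1\|$. For small $\beta$ we may therefore shrink the three functions slightly and approximate them by shapes, denoted by the same symbols, so that

$$[g^1]<1,\qquad[g^2]<\rho,\qquad[g^3]<\rho,\qquad g^1(0)-g^2(0)>A(1+\rho^\theta),$$

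$$1<\|g^1-g^2\|<1.6,\qquad\|g^1-g^3\|<\tfrac13.$$

Write $p_1,p_2,p_3$ for the corresponding likelihoods, and put $\bar p=\frac12(p_2+p_3)$.

Under a first prior, carried by $\mathcal F(\rho L,M)$, each cell independently has shape $g^2$ or $g^3$ with equal probability. Under a second, carried by $\mathcal F(L,M)$, each cell is then changed to $g^1$ with probability $\pi=N^{-0.64}$. By (18) with $\lambda=2$, the chi-squared divergence between the two laws of one cell is at most

$$2\pi^2\int p_1^2/p_3\le N^{-1.28+2/9+o(1)}=o(1/J).$$

So the two laws of the data differ by $o(1)$ in total variation.

Suppose that an estimator has price one. Thresholding it at the centres gives a set $S$ of cells which, with high probability, contains no cell of shape $g^2$ under the first prior and contains every cell of shape $g^1$ under the second.

For the $i$th cell, the posterior probabilities of these two shapes under the respective priors are

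$$U_i=p_2/(2\bar p),\qquad V_i=\pi p_1/\{(1-\pi)\bar p+\pi p_1\}.$$

Given the data, the two events just described have probabilities at most $\exp(-\sum_{i\in S}U_i)$ and $\exp(-\sum_{i\notin S}V_i)$. Each of these sums must therefore tend to zero in probability under its own prior. By the total variation bound, both do so under the first prior, and hence so does $\sum\min(U_i,V_i)$.

But $\min(U_i,V_i)\ge\min(p_2,\pi p_1)/(4\bar p)$. By Lemma 4(ii) with $s=0.6$, the expectation of $\sum\min(U_i,V_i)$ under the first prior tends to infinity. Its terms are independent and lie in $[0,1]$, so it tends to infinity in probability. This contradiction completes the proof. ∎
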